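\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\title{Which Causal Graphs Admit a Model-Powered\\ Conditional Independence Test?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classifier-based tests of $X\ind Y\mid Z$, where $X$ and $Y$ take boundedly many values and $Z$ is high-dimensional. The usual guarantees for such tests need smoothness or an accurate estimate of a conditional law. We assume only that the data come from a causal graph, possibly with latent nodes, whose mechanisms have total size $s$ and are built from the same gates as the classifiers. We prove a dichotomy governed by a new graphical criterion, \emph{block separation}, which can be checked in linear time. If it holds, classifiers of size $O(s)$ give a valid test from $O(s\log s)$ samples at any fixed accuracy, however far they are from Bayes optimal. If it fails, then for some gates and mechanisms, classifiers of size $2^{\Omega(s)}$ are needed even though $X$ and $Y$ are d-separated. In that case no test of smaller size can tell the null from perfect conditional dependence. Both statements are unconditional. The main tool is a bootstrap that resamples parts of the graph. It extends any feature of $Z$ to a statistic of dimension-free length given which $X$ and $Y$ are nearly independent.
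\end{abstract}

\section{Introduction}

Conditional independence (CI) tests are used to check causal graphs against data, to delete edges in structure learning, and to discard features~\cite{pearl}. Given i.i.d.\ samples from the law $f$ of $(X,Y,Z)$, a test must decide whether $\mathcal H_0: X\ind Y\mid Z$ holds. Equivalently, it must decide whether $f$ equals $f^{CI}=f(x|z)f(y|z)f(z)$.

Sen, Suresh, Shanmugam, Dimakis and Shakkottai~\cite{ccit} proposed handing this problem to classifiers. The bias-corrected form of their \emph{model-powered} test trains two classifiers for the same task, one with $X$ and one without. It rejects when the first is clearly better. They ran it on scalar $X,Y$ with $Z$ of growing dimension, and on CI relations read off causal graphs. It performed much better than their bounds suggest, and they attributed this to the strength of classifiers in high dimensions.

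This explanation needs a fact that CI does not supply. Under $\mathcal H_0$, the variable $X$ is useless to the Bayes rule. It may still be useful to a classifier of moderate size, as a shortcut to information that is hard to extract from $Z$. This can happen even when every causal mechanism is simple, because conditioning runs mechanisms backwards. We therefore ask: \emph{for which causal graphs do simple mechanisms guarantee that simple classifiers give a valid test?} We answer this for all directed acyclic graphs (DAGs), in three steps.

$(i)$ We partition the ancestors of $Z$ into partially ordered \emph{blocks}. Given a sample of $Z$, any upward-closed set of blocks can be rerun with new noise, with no posterior inference.

$(ii)$ We rerun the blocks in all permitted combinations and evaluate a given classifier on the resulting array. Under a graphical condition, these evaluations screen $X$ off from $Y$.

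$(iii)$ We impute $X$ from the evaluations. This gives a classifier that does not see $X$, is almost as accurate, and is larger only by a constant factor. When the condition fails, we show that an exponential factor can be necessary.

\subsection{Main Contributions}

$(i)$ \textbf{(A complete graphical criterion)} We define block separation, a symmetric strengthening of d-separation (Definition~\ref{def:bs}). Theorems~\ref{thm:test} and~\ref{thm:lower} show that the worst-case size of the classifier without $X$ is linear in $s$ when the criterion holds and exponential in $s$ otherwise.

$(ii)$ \textbf{(A dimension-free bootstrap)} Under block separation, any finite-valued feature of $Z$ extends to a statistic $T(Z)$ with $I(X;Y\mid T)\le\epsilon$ (Theorem~\ref{thm:boot}). For a fixed graph, the length of $T$ and the number of black-box calls used to compute it are polynomial in $1/\epsilon$. Neither depends on the dimension of $Z$.

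$(iii)$ \textbf{(Validity without consistency)} The two-classifier test has a finite-sample level guarantee with $O(s\log s)$ samples (Theorem~\ref{thm:test}). No classifier in the class needs to approximate $f(x|z)$ or $f(y|z)$. This covers Bayesian networks of any size, if $Z$ consists of all the other nodes and $X,Y$ have boundedly many children (Corollary~\ref{cor:full}).

$(iv)$ \textbf{(Lower bounds for all small tests)} Without block separation, a null can be indistinguishable from an alternative with $I(X;Y\mid Z)$ equal to one bit. This holds unconditionally for suitable gates (Theorem~\ref{thm:lower}). For the first of the two ways in which the criterion can fail, it also holds for ordinary Boolean circuits under a standard cryptographic assumption (Theorem~\ref{thm:boolean}).

\subsection{Related Work}

CI cannot be tested without assumptions~\cite{sp}; see~\cite{suth} for the pointwise question. One line of work assumes smoothness in $z$ and pays for the dimension of $Z$~\cite{ccit,nbw,chb}. Another assumes that a conditional law is known~\cite{cfjl}, or that certain regressions are estimated consistently~\cite{sp,wgsc,pcm}. The two-classifier test is analyzed in~\cite{mimic} for classes that contain the Bayes rules. Our null hypothesis makes none of these assumptions. Xu et al.~\cite{xu} observed that information usable by a restricted class of predictors can violate the data processing inequality.

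The closest result is the dichotomy of Haitner, Nissim, Omri, Shaltiel and Silbak~\cite{hnoss} for efficient two-party protocols with one-bit outputs. For infinitely many security parameters, either the outputs look independent given the transcript, to any constant accuracy, or the protocol yields key agreement. A d-separated causal model can be viewed as such a protocol with transcript $Z$. Their theorem thus gives a general guarantee only if key agreement does not exist, and it does not distinguish between graphs. We identify exactly the graphs for which an unconditional black-box guarantee holds.

We borrow several techniques. Splitting a node into its incoming and outgoing halves follows~\cite{swig}. Blocks are unions of confounded components~\cite{tp}, and strongly connected components play a related role for cyclic models~\cite{fm}. Lemma~\ref{lem:peel} combines the index-shifting argument for exchangeable arrays~\cite{kal} with the entropy telescoping of~\cite{mon,rt}. In Theorem~\ref{thm:lower}, we pass from one circuit to all circuits by a moment argument in the spirit of~\cite{unruh,ik}. Theorem~\ref{thm:boolean} uses garbled circuits that release each other's input labels, an idea from two-round secure computation~\cite{gs,bl}.

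\section{Problem Setting and Algorithms}

\textbf{Problem Setting: } Let $G$ be a DAG with $p$ nodes. Let $X,Y$ be two nodes and $Z$ a set of other nodes. The remaining nodes are \emph{latent}. A \emph{model} on $G$ computes each node by a mechanism from its parents and its own independent noise. The variables $X,Y$ take values in $\{0,1\}^b$ for a fixed $b$. Every other node may have any dimension. Throughout, $Z$ d-separates $X$ and $Y$, so every model on $G$ satisfies $\mathcal H_0$. We discard nodes that are not ancestors of $\{X,Y\}\cup Z$, counting a node as its own ancestor. Information is measured in bits.

A \emph{library} is a set of $q$ arbitrary functions between bit strings of fixed lengths, called gates. It always contains the Boolean gates and constants. The size of a circuit over the library is its number of gates and wires. A model has \emph{size $s$} if its noise consists of uniform bits and its mechanisms are circuits of total size at most $s$. In particular, a sample has at most $s$ bits. We write $\cG_t$ for the circuits of size at most $t$.

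A \emph{task} consists of a circuit $\mu(Z)\in\{0,1\}^r$ of size at most $s$ and a loss $\ell$ with values in $[0,1]$. A classifier $g$ outputs $r$ bits and has risk
\[
R(g)=\E\,\ell\big(g(X,Z),Y,\mu(Z)\big).
\]
Predicting $Y$ under $0$--$1$ loss or squared loss is a task. So is the classification problem of~\cite{ccit}. There $\mu(Z)$ is the $Y$-value of the nearest neighbor of $Z$ in a stored donor set. The output $a\in\{0,1\}^{2^b}$ lists the label assigned to each candidate value of $Y$, and $\ell(a,y,y')=\frac12(1-a_y+a_{y'})$.

\textbf{Block Separation: } Obtain $G'$ from $G$ by deleting the edges out of $X$ and $Y$. Let $K$ be the set of ancestors of $Z$ in $G'$. It consists of $Z$ and some latent nodes. For each edge $v\to w$ inside $K$, draw an \emph{arc} $v\Rightarrow w$. If $v$ is latent, also draw $w\Rightarrow v$. A \emph{block} is a strongly connected component of the arc graph. Write $B\preceq B'$ if arcs lead from $B$ to $B'$ or $B=B'$. This is a partial order. Define four sets of blocks for $X$, and likewise for $Y$:
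\begin{itemize}
\item $\cC_X$: the blocks containing a child of $X$ in $G$;
\item $\cA_X$: the blocks containing an ancestor of $X$ in $G'$;
\item $\cL_X$: the blocks containing a latent node with a directed path to $X$ in $G'$ that avoids $Z$;
\item $\cS_X$: the blocks $B\in\cA_X$ such that $B'\preceq B$ for some $B'\in\cL_X$.
\end{itemize}

\begin{definition}\label{def:bs}
The d-separated nodes $X,Y$ are \textbf{block-separated} by $Z$ if
\begin{itemize}
\item[(B1)] $(\cS_X\cup\cC_X)\cap(\cS_Y\cup\cC_Y)=\emptyset$, and
\item[(B2)] at least one of $\cS_X\cap\cA_Y$ and $\cS_Y\cap\cA_X$ is empty.
\end{itemize}
\end{definition}

Checking this takes one computation of strongly connected components and a constant number of graph searches.

\textbf{Block Bootstrap: } The bootstrap runs on a \emph{split model}. For each $B\in\cC_X$, draw an independent uniform \emph{stand-in} $X_B\in\{0,1\}^b$. The children of $X$ in $B$ read $X_B$ in place of $X$. Do the same for $Y$. The noise $N_B$ of a block consists of the noise of its nodes and its stand-ins.

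We add two \emph{private blocks} $B_X,B_Y$, each incomparable with every other block. Here $B_X$ consists of the ancestors of $X$ in $G'$ that lie outside $K$, including $X$, and $B_Y$ is defined likewise. Private blocks do not belong to any of the four sets above.

The \emph{readouts} of the split model are $X$, $Y$ and the stand-ins. Each readout $F$ is assigned two sets of blocks:
\[
\cD(X)=\cA_X\cup\{B_X\},\qquad \cL(X)=\cL_X\cup\{B_X\},\qquad \cD(X_B)=\cL(X_B)=\{B\},
\]
and likewise for $Y$. A set $O$ of blocks is a \emph{down-set} if $B\preceq B'\in O$ implies $B\in O$. A readout $F$ is \emph{live in $O$} if $\cL(F)\cap O\ne\emptyset$. Lemma~\ref{lem:struct} shows that every step of Algorithm~\ref{alg:boot} can be carried out.

\begin{algorithm}[h]
\caption{BlockBoot: given $z$, a feature $\psi$ and stored noise values $N_B^1,\dots,N_B^m$ for each block $B$, returns $T(z)$.}\label{alg:boot}
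\begin{algorithmic}[1]
\For{each $\alpha=(\alpha_B)_B$ with entries in $\{0,\dots,m\}$ such that $O=\{B:\alpha_B=0\}$ is a down-set}
\State Keep the coordinates of $z$ that lie in blocks of $O$.
\State Rerun the nodes of $K$ outside $O$ in the split model, with noise $N_B^{\alpha_B}$ in block $B$, to get $z^\alpha$.
\State Record $\psi(z^\alpha)$ and the values in this run of the readouts that are not live in $O$.
\EndFor
\State \Return the list $T(z)$ of recorded values.
\end{algorithmic}
\end{algorithm}

\textbf{CI Testing Algorithm: } Algorithm~\ref{alg:test} is the two-classifier test with one change: the classifier without $X$ comes from a larger class. The test does not know the mechanisms. Algorithm~\ref{alg:boot} enters only in its analysis. As in~\cite{ccit}, we treat empirical risk minimization as a primitive.

\begin{algorithm}[h]
\caption{Given $n$ samples, a task, sizes $s\le S$ and an accuracy $\epsilon$, tests $X\ind Y\mid Z$.}\label{alg:test}
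\begin{algorithmic}[1]
\State Let $\hat R_1$ be the least empirical risk of a classifier in $\cG_s$ with input $(X,Z)$.
\State Let $\hat R_0$ be the least empirical risk of a classifier in $\cG_S$ with input $Z$.
\State Reject $\mathcal H_0$ if and only if $\hat R_0-\hat R_1>2\epsilon$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first state the guarantee for the bootstrap, then the guarantee for the test, and then the converses. The proofs are in the appendices. The first theorem allows arbitrary measurable mechanisms.

\begin{theorem}\label{thm:boot}
Let $X,Y$ be block-separated by $Z$ and have $d$ children in total. Let $\psi(Z)$ be any feature with $r$ bits, let $0<\epsilon<1$, and put $M=\lceil 2^{bd}p^3b/\epsilon\rceil$. For every model on $G$, there are $m<M$ and stored noise values for which the output of Algorithm~\ref{alg:boot} satisfies
\[
I\big(X;Y\mid T(Z)\big)\le\epsilon .
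\]
The statistic $T(Z)$ contains $\psi(Z)$ and has at most $M^p(r+pb)$ bits. It is computed with at most $M^p$ calls to $\psi$ and to each mechanism.
\end{theorem}

The bound on the number of calls is the substance of the theorem. A rounded version of $f(x|Z)$ would also screen off $X$, but computing it can take exponentially many calls.

Theorem~\ref{thm:boot} also says what a donor should be matched on. Given a binary classifier $g(x,y,z)$, take $\psi(z)=(g(x,y,z))_{x,y}$. Let $Y'$ come from an independent donor with the same value of $T$. Pinsker's inequality gives $|\E g(X,Y,Z)-\E g(X,Y',Z)|\le\sqrt\epsilon$. The number of values to be matched does not grow with the dimension of $Z$.

\begin{theorem}\label{thm:test}
Let $X,Y$ be block-separated by $Z$ and let $0<\epsilon<1$. There are constants $A=A(G,b)$ and $C=C(G,b,r,\epsilon)$ such that the following hold for every library, every $s$ and every task, with $S=A\epsilon^{-2p}s+C$.

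$(i)$ For every model of size $s$ on $G$ and every $g\in\cG_s$ with input $(X,Z)$, some $h\in\cG_S$ with input $Z$ has $R(h)\le R(g)+\epsilon$.

$(ii)$ Let $n\ge c_0\epsilon^{-2}\big(S\log(qS)+\log(1/\delta)\big)$, where $c_0$ is an absolute constant. Under every model of size $s$ on $G$, Algorithm~\ref{alg:test} rejects with probability at most $\delta$. It rejects with probability at least $1-\delta$ under every law for which some $g\in\cG_s$ has $R(g)<R^*-3\epsilon$. Here $R^*$ is the Bayes risk given $Z$ alone.
\end{theorem}

For example, take binary $Y$ and squared loss. Suppose that under the alternative $\cG_s$ contains a predictor with excess risk at most $\eta$. Then
\[
R^*-R(g)\ \ge\ \E\big(\E[Y|X,Z]-\E[Y|Z]\big)^2-\eta\ \ge\ d_{TV}(f,f^{CI})^2-\eta .
\]
So accurate classifiers give power, as in~\cite{ccit}, but the level does not depend on their accuracy.

\textbf{Lower bounds: } For a law $f$ with one-bit $X,Y$, let $f'$ be the law of $(X\oplus\sigma,Y\oplus\sigma,Z)$, where $\sigma$ is an independent fair bit. Suppose $X\oplus Y$ is a function of $Z$. Then under $f'$ the bit $Y$ is independent of $Z$ and is determined by $(X,Z)$, so $I(X;Y\mid Z)=1$.

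\begin{theorem}\label{thm:lower}
Let $X,Y$ be d-separated but not block-separated by $Z$. There is $c=c(G)>0$ such that, for all large $s$, some library with at most $1/c$ gates and some model $f$ of size $s$ on $G$ with one-bit $X,Y$ have these properties.

$(i)$ $X\oplus Y=\chi(Z)$ for a circuit $\chi$, and $g(X,Z)=X\oplus\chi(Z)$ lies in $\cG_s$. Thus $g$ predicts $Y$ without error.

$(ii)$ No circuit of size $2^{cs}$ predicts $Y$ from $Z$ with probability above $\frac12+2^{-cs}$.

$(iii)$ No circuit of size $2^{cs}$ distinguishes i.i.d.\ samples of $f$ from i.i.d.\ samples of $f'$ with advantage above $2^{-cs}$.
\end{theorem}

The circuits in $(ii)$ and $(iii)$ may depend on the model and the library. Under d-separation, a lookup table of size $2^{O(s)}$ attains the Bayes risk. So the exponential order in Theorem~\ref{thm:lower} is tight, and no graph has an intermediate rate of growth.

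The gates in Theorem~\ref{thm:lower} are chosen at random. The next result shows that the obstruction also occurs with Boolean gates alone. Its assumptions are defined in Appendix~\ref{app:tools}.

\begin{theorem}\label{thm:boolean}
Suppose that (B1) fails and that non-interactive key exchange exists. Then there are models $f_\lambda$ on $G$ with one-bit $X,Y$, built from Boolean gates and of size polynomial in $\lambda$, in which a polynomial-size circuit computes $X\oplus Y$ from $Z$. No polynomial-size circuit family predicts $Y$ from $Z$, or distinguishes samples of $f_\lambda$ from samples of $f'_\lambda$, with non-negligible advantage. If $\cC_X\cap\cC_Y\neq\emptyset$, public-key encryption suffices.
\end{theorem}

If all parents of $X$ and $Y$ lie in $Z$, then $\cS_X=\cS_Y=\emptyset$. For such graphs, block separation is therefore also the exact criterion for Boolean circuits, provided public-key encryption exists.

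\section{Examples}

\subsection{Fully Observed Networks}

\begin{corollary}\label{cor:full}
Suppose that every ancestor of $\{X,Y\}\cup Z$ belongs to this set, and that $X,Y$ are d-separated by $Z$ and have $d$ children in total. Then Theorem~\ref{thm:test} holds with $p$ replaced by $2d+5$, and its constants depend on $G$ only through $d$.
\end{corollary}

\begin{proof}
Order the nodes topologically and mark $X$, $Y$ and their children. Merge each maximal run of unmarked nodes into one vector-valued node of $Z$. This leaves at most $2d+5$ nodes and does not increase the size of the model. The nodes $X,Y$ remain non-adjacent and have no common child, so they remain d-separated. There are no latent nodes, so blocks are single nodes and $\cS_X=\cS_Y=\emptyset$. Hence (B1) and (B2) hold.
\end{proof}

The network may have any number of nodes and any in-degree. The children of $X$ and $Y$ may even encrypt them, so that neither posterior can be approximated efficiently.

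\subsection{A Ring with Latent Nodes}

For $i$ modulo $k\ge2$, take a latent node $U_i$ and two nodes $P_i,Q_i\in Z$, with edges
\[
U_i\to P_i,\qquad U_i\to Q_i,\qquad P_i\to Q_{i+1}.
\]
Add $X\to Q_1$ and $Y\to Q_j$ for some $j\ne1$. Every path from $X$ to $Y$ has some $P_i$ as a non-collider, so $X,Y$ are d-separated. The whole ring is one block, so Theorems~\ref{thm:lower} and~\ref{thm:boolean} apply. Now delete any one edge $P_i\to Q_{i+1}$. The blocks become the triples $\{U_i,P_i,Q_i\}$, and Theorem~\ref{thm:test} applies. The guarantee can thus depend on an edge arbitrarily far from $X$ and $Y$, in a graph of depth two.

Condition (B2) is needed separately. Take $X\leftarrow U_1\to Z_1\to Y$ together with $Y\leftarrow U_2\to Z_2\to X$. Here (B1) holds and (B2) fails. This is the graph of the Diffie--Hellman exchange~\cite{dh}.

\section{Conclusion}

For finite-valued $X$ and $Y$, block separation determines exactly when a causal graph guarantees, for every choice of gates, that small classifiers give a valid CI test. The guarantee replaces smoothness and consistency by a bound on the size of the mechanisms. It concerns classifier size and sample size, and not the cost of training. Two questions remain. The additive constant $C$ in Theorem~\ref{thm:test} comes from a lookup table and is exponential in a power of $1/\epsilon$; we do not know whether this is necessary. We also have not extended Theorem~\ref{thm:boolean} to all graphs in which only (B2) fails.

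\appendix

\section{Guarantees on the Block Bootstrap}

We work in the split model until the last step. Write $Z_O$ for the nodes of $Z$ that lie in blocks of $O$.

\begin{lemma}\label{lem:struct}
(a) The blocks, including $B_X$ and $B_Y$, partition the nodes. All children of $X$ and $Y$ lie in $K$.

(b) Each readout $F$ is a function of $(N_B)_{B\in\cD(F)}$.

(c) Let $O$ be a down-set. Then $Z_O$ is a function of $(N_B)_{B\in O}$. Moreover, $Z$ and all readouts not live in $O$ can be computed from $Z_O$ and $(N_B)_{B\notin O}$, with at most one call to each mechanism.
\end{lemma}

\begin{proof}
(a) A node outside $K$ has a directed path in $G'$ to $X$ or to $Y$, and this path avoids $Z$. A node with both kinds of path would d-connect $X$ and $Y$. A child of $X$ cannot lie in $B_X$ by acyclicity, or in $B_Y$ by d-separation. The same holds for $Y$.

(b) The value of $X$ is determined by the noise of its ancestors in $G'$ and the stand-ins that they read. These belong to blocks in $\cD(X)$. The same holds for $Y$, and the claim is immediate for stand-ins.

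(c) An edge inside $K$ between different blocks has its tail in $Z$ and goes upward in $\preceq$. So nodes of $K$ in $O$ have all their $G'$-parents in $O$. Nodes of $K$ outside $O$ read nothing from $O$ except $Z_O$. This proves the claims about $Z$, and shows that all nodes of $K$ outside $O$ can be computed. Suppose $X$ is not live in $O$. Then $N_{B_X}$ is available. Each parent of $B_X$ outside $B_X$ is either in $Z$ or a latent node in a block of $\cL_X$, which is outside $O$. So $X$ can be computed, and likewise $Y$. A stand-in that is not live is part of the available noise.
\end{proof}

\subsection{The array}

For each block $B$, let $N_B^0,N_B^1,\dots$ be independent copies of its noise. For an index $\alpha=(\alpha_B)_B$, let $Z^\alpha$ and $F^\alpha$ be the values obtained with noise $(N_B^{\alpha_B})_B$. Variables without a superscript refer to $\alpha=0$.

For a down-set $O$, put $O_\alpha=\{B\in O:\alpha_B=0\}$. The \emph{view} $\cV(O,m)$ lists
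\begin{itemize}
\item $N_B^j$ for all $B$ and $1\le j\le m$, and $N_B^0$ for $B\notin O$;
\item for each $\alpha$ with entries at most $m$ such that $O_\alpha$ is a down-set: the value $\psi(Z^\alpha)$, and $F^\alpha$ for each readout $F$ not live in $O_\alpha$.
\end{itemize}
Thus $O$ is the set of blocks whose true noise is withheld. Write $\cV_m$ for the view in which $O$ contains all blocks. By Lemma~\ref{lem:struct}(c), $\cV_m$ consists of the stored noise and the output $T(Z)$ of Algorithm~\ref{alg:boot}.

A family of readouts \emph{holds} a block $B$ in $O$ if some member $F$ is live in $O$ and has $B\in\cD(F)$. Two families are \emph{unlinked} if every nonempty down-set $O$ has a maximal block that at least one of them does not hold in $O$.

\begin{lemma}\label{lem:peel}
If $\mathbf E$ and $\mathbf F$ are unlinked, then $\sum_{m\ge0}I(\mathbf E;\mathbf F\mid\cV_m)\le p^2b$.
\end{lemma}

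\begin{proof}
There are at most $p$ blocks. By (B1) a block has at most one stand-in, so there are at most $p$ readouts, with total entropy at most $pb$. Put $I_O(m)=I(\mathbf E;\mathbf F\mid\cV(O,m))$. We show by induction on $|O|$ that $\sum_mI_O(m)\le|O|\,pb$. If $O=\emptyset$, the view contains every readout and $I_O(m)=0$.

Otherwise choose a maximal block $B$ of $O$ that one family, say $\mathbf F$, does not hold. Then $O'=O\setminus\{B\}$ is a down-set. Let $\mathbf F_*$ consist of the members of $\mathbf F$ that are live in $O$. The other members appear in $\cV(O,m)$, at $\alpha=0$. We use two facts.

First, $\cV(O,m)$ is a sublist of $\cV(O',m)$. Indeed, $O'_\alpha=O_\alpha\cap O'$ is a down-set whenever $O_\alpha$ is one, and a readout not live in $O_\alpha$ is not live in $O'_\alpha$.

Second, we claim that
\begin{equation}\label{eq:swap}
H(\mathbf F_*\mid\cV(O',m))\ \ge\ H(\mathbf F_*\mid\cV(O,m+1)).
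\end{equation}
Exchange $N_B^0$ and $N_B^{m+1}$. This preserves the joint law of the noise. It leaves $\mathbf F_*$ unchanged by Lemma~\ref{lem:struct}(b), since $\mathbf F$ does not hold $B$. An entry of $\cV(O',m)$ with index $\alpha$ becomes the entry with index $\alpha'$, where $\alpha'$ is obtained by changing $\alpha_B$ to $m+1$ if $\alpha_B=0$. We have $O_{\alpha'}=O'_\alpha$, so the new entry belongs to $\cV(O,m+1)$. The listed noise $N_B^0$ becomes $N_B^{m+1}$, which also belongs to it. So the exchange maps $\cV(O',m)$ to a sublist of $\cV(O,m+1)$, and~\eqref{eq:swap} follows.

The two facts give
\begin{align*}
I_O(m)&=H(\mathbf F_*\mid\cV(O,m))-H(\mathbf F_*\mid\mathbf E,\cV(O,m))\\
&\le H(\mathbf F_*\mid\cV(O,m))-H(\mathbf F_*\mid\cV(O',m))+I(\mathbf E;\mathbf F_*\mid\cV(O',m))\\
&\le H(\mathbf F_*\mid\cV(O,m))-H(\mathbf F_*\mid\cV(O,m+1))+I_{O'}(m).
\end{align*}
When we sum over $m$, the entropy differences telescope to at most $pb$. This completes the induction.
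\end{proof}

Let $\mathbf X$ consist of $X$ and all its stand-ins, and define $\mathbf Y$ likewise.

\begin{lemma}\label{lem:split}
Under block separation, $\sum_{m\ge0}I(\mathbf X;\mathbf Y\mid\cV_m)\le p^3b$.
\end{lemma}

\begin{proof}
Let $\mathbf X_1$ consist of $X$ and its stand-ins in blocks of $\cS_X$. Define $\mathbf Y_1$ likewise. Call the remaining stand-ins \emph{free}. By (B1), the block of a free stand-in lies outside $\cS_X\cup\cS_Y$ and contains no other stand-in.

\emph{A free stand-in $F$ is unlinked from the family of all other readouts.} Let $B$ be its block and let $O$ be a nonempty down-set. If $O$ has a maximal block other than $B$, then $F$ does not hold that block. Otherwise every block of $O$ is $\preceq B$. If $X$ held $B$, then $B$ would lie in $\cA_X$ and above a block of $\cL_X$. This would give $B\in\cS_X$, which is false. The same applies to $Y$, and no other stand-in holds $B$.

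\emph{The families $\mathbf X_1$ and $\mathbf Y_1$ are unlinked.} Suppose that both hold every maximal block of a nonempty down-set $O$. Let $B$ be such a block. Then $X$ itself holds $B$: if the holder is a stand-in, then $B\in\cS_X$, so $B\in\cA_X$ and $X$ is live in $O$. Likewise $Y$ holds $B$. Hence every maximal block of $O$ lies in $\cD(X)\cap\cD(Y)=\cA_X\cap\cA_Y$. In particular $O$ contains no private block, since such a block would be maximal. As $X$ is live, $O$ contains a block of $\cL_X$. A maximal block of $O$ above it lies in $\cS_X\cap\cA_Y$. By symmetry $\cS_Y\cap\cA_X$ is also nonempty. This contradicts (B2).

By the chain rule, removing a free stand-in $F$ from either side of $I(\mathbf X;\mathbf Y\mid\cV_m)$ lowers it by at most $I(F;\text{all other readouts}\mid\cV_m)$. Removing them one at a time gives
\[
I(\mathbf X;\mathbf Y\mid\cV_m)\le I(\mathbf X_1;\mathbf Y_1\mid\cV_m)+\sum_{F\text{ free}}I(F;\text{all other readouts}\mid\cV_m).
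\]
There are at most $p$ terms, and Lemma~\ref{lem:peel} applies to each.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boot}}

By Lemma~\ref{lem:split}, some $m<M$ has $I(\mathbf X;\mathbf Y\mid\cV_m)\le p^3b/M$. The stored noise is independent of $(\mathbf X,\mathbf Y,Z)$. We can therefore fix its value so that $I(\mathbf X;\mathbf Y\mid T(Z))\le p^3b/M$ in the split model. From now on $T$ is a fixed function.

Let $E_X$ be the event that all stand-ins of $X$ equal $X$. Define $E_Y$ likewise, and put $E=E_X\cap E_Y$. Fix the noise of the original model. On $E$, the node values solve the original structural equations, whose solution is unique. Conversely, setting the stand-ins to the original values of $X$ and $Y$ produces $E$. So exactly one assignment of the stand-ins produces $E$. It follows that $\Pr(E)\ge2^{-bd}$, and that $(X,Y,Z)$ has the original law $f$ given $E$.

The indicators of $E_X$ and $E_Y$ are functions of $\mathbf X$ and $\mathbf Y$ respectively. Therefore
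\[
\frac{p^3b}{M}\ \ge\ I(\mathbf X;\mathbf Y\mid T)\ \ge\ I(\mathbf X;\mathbf Y\mid T,1_{E_X},1_{E_Y})\ \ge\ 2^{-bd}\,I_f(X;Y\mid T).
\]
This gives $I_f(X;Y\mid T)\le\epsilon$. Algorithm~\ref{alg:boot} visits at most $(m+1)^p\le M^p$ indices, including $\alpha=0$. At each index it records at most $r+pb$ bits, and calls $\psi$ and each mechanism at most once. \qed

\section{Error Bounds for the Test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
$(i)$ Take $\psi(z)=\big(\mu(z),(g(x,z))_{x\in\{0,1\}^b}\big)$. It has $(2^b+1)r$ bits and size $O(2^bs)$. Apply Theorem~\ref{thm:boot} with accuracy $\epsilon^2$. The loss of $g$ is then a function $\Lambda(X,Y,T)\in[0,1]$.

Let $X'$ have the law of $X$ given $T$, and be independent of $Y$ given $T$. By Pinsker's inequality, $(X,Y,T)$ and $(X',Y,T)$ are within $\epsilon$ in total variation. Let $\hat x(t)$ minimize $\E[\Lambda(x,Y,t)\mid T=t]$ over $x$, and put $h(z)=g(\hat x(T(z)),z)$. Then
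\[
R(h)=\E\Lambda(\hat x(T),Y,T)\le\E\Lambda(X',Y,T)\le R(g)+\epsilon .
\]
With the stored noise hard-wired, computing $T$ and the final call to $g$ takes size at most $A\epsilon^{-2p}s$. The length of $T$ is bounded in terms of $G,b,r,\epsilon$. So $\hat x$ is a lookup table of size at most $C$.

$(ii)$ There are $2^{O(S\log(qS))}$ circuits of size $S$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their empirical risks are within $\epsilon/2$ of their risks. On this event, $\hat R_0-\hat R_1$ is within $\epsilon$ of the difference between the two least risks. Under the null that difference is at most $\epsilon$, by $(i)$. Under the stated alternative it exceeds $3\epsilon$.
\end{proof}

\section{Lower Bounds}

An \emph{anchor} for $X$ is a node $u_X\in K$ together with a set $W_X\subseteq K$, of one of two types.
\begin{itemize}
\item \emph{Outgoing:} $u_X$ is a child of $X$, and $W_X=\{u_X\}$.
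\item \emph{Incoming:} $u_X$ is latent and has a directed path to $X$ in $G'$ that avoids $Z$, and $W_X$ consists of ancestors of $X$ in $G'$.
\end{itemize}
Let $W^\downarrow$ be the set of nodes from which arcs lead to $W$, including $W$ itself.

\begin{lemma}\label{lem:anchor}
If block separation fails, there are anchors for $X$ and $Y$ such that $W_X^\downarrow=W_Y^\downarrow$ and this set contains $u_X$ and $u_Y$. If (B1) fails, $W_X$ and $W_Y$ can be taken to be single nodes of one block.
\end{lemma}

\begin{proof}
Suppose that a block $B$ violates (B1). If $B\in\cC_X$, use an outgoing anchor in $B$. Otherwise $B\in\cS_X$. Then let $W_X$ consist of an ancestor of $X$ in $B$, and take $u_X$ from a block of $\cL_X$ below $B$. Do the same for $Y$.

If (B2) fails, take $B\in\cS_X\cap\cA_Y$ and $B'\in\cS_Y\cap\cA_X$. Both lie in $\cA_X\cap\cA_Y$. Let $W_X$ contain an ancestor of $X$ from each, and let $W_Y$ contain an ancestor of $Y$ from each. Take incoming anchors with $u_X$ below $B$ and $u_Y$ below $B'$.
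\end{proof}

In both constructions, a node of $K$ \emph{publishes} an item by including it in its value. Nodes other than $X,Y$ forward all published items along the edges of $G'$, so every such item reaches $Z$. Latent nodes also forward their own random strings and those that they receive. Nodes of $Z$ output only published items.

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants in $O(\cdot)$ depend only on $G$. Let $\lambda$ be a large multiple of $24$ and let $\Sigma=\{0,1\}^\lambda$. Take anchors from Lemma~\ref{lem:anchor}.

\textbf{The library.} Draw independent uniformly random tables
\[
\pi:\Sigma\to\Sigma,\qquad \tau_{vw}:\Sigma^2\to\Sigma\ \text{ for each arc }v\Rightarrow w,\qquad \beta_X:\Sigma\times\Sigma^{W_X}\to\{0,1\},
\]
and likewise $\beta_Y$. Circuits reach the tables only through the gates
\[
\mathsf{Name}(\rho)=\pi(\rho),\qquad \mathsf{Tag}_{vw}(\nu,\rho)=\tau_{vw}(\nu,\pi(\rho)),\qquad \mathsf{Bit}_X(\rho,\nu_{W_X})=\beta_X(\pi(\rho),\nu_{W_X}),
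\]
the analogous gate $\mathsf{Bit}_Y$, and a gate $\mathsf{Par}$. The input of $\mathsf{Par}$ is a \emph{record}: a string $\nu'_v$ for each $v\in K$ and a string $t'_{vw}$ for each arc. The record is \emph{valid} if $t'_{vw}=\tau_{vw}(\nu'_v,\nu'_w)$ for all arcs. On a valid record, $\mathsf{Par}$ returns
\[
\beta_X(\nu'_{u_X},\nu'_{W_X})\oplus\beta_Y(\nu'_{u_Y},\nu'_{W_Y}).
\]
On any other record it returns $0$.

\textbf{The model.} Each $v\in K$ draws a uniform seed $\rho_v\in\Sigma$ and publishes its name $\nu_v=\pi(\rho_v)$. For each edge $v\to w$ in $K$, the node $w$ publishes $t_{vw}=\mathsf{Tag}_{vw}(\nu_v,\rho_w)$. If $v$ is latent, $w$ also publishes $t_{wv}=\mathsf{Tag}_{wv}(\nu_w,\rho_v)$.

Call $X^\circ=\beta_X(\nu_{u_X},\nu_{W_X})$ and the analogous $Y^\circ$ the \emph{target entries}. If the anchor of $X$ is incoming, the node $X$ receives $\rho_{u_X}$ and $\nu_{W_X}$, and outputs $X=X^\circ$. If it is outgoing, $X$ is a fair bit and $u_X$ publishes the mask $X\oplus X^\circ$. Treat $Y$ in the same way.

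The model has size $O(\lambda)$. The value of $Z$ contains a valid record and the masks. So one call to $\mathsf{Par}$ computes $X\oplus Y$, which proves $(i)$.

\begin{lemma}\label{lem:one}
Fix at most $Q\ge1$ table entries arbitrarily, and let the others be uniform. A deterministic algorithm that makes at most $Q$ gate calls predicts $X$ from $Z$ with probability at most $\frac12+O(Q2^{-\lambda})$.
\end{lemma}

\begin{proof}
Draw the seeds $\rho_v$, names $\nu_v$, tags $t_{vw}$, masks and two bits $\xi,\zeta$ independently and uniformly. The names, tags and masks determine $Z$. Draw independent tables that respect the fixed entries. Obtain $\cT'$ from them by setting $\tau_{vw}(\nu_v,\nu_w)=t_{vw}$ and setting the target entries to $0$ and $\zeta$. Obtain $\cT$ from $\cT'$ by setting $\pi(\rho_v)=\nu_v$ and adding $\xi$ to both target entries.

Call the draw \emph{fresh} if the seeds are distinct and no seed or name occurs in an argument or value of a fixed entry. This fails with probability $O(Q2^{-\lambda})$. On fresh draws, the entries read in generating a sample are not fixed and take independent uniform values. So, restricted to fresh draws, the experiment with $\cT$ has the same law as the true experiment. In it, $X$ equals $\xi$, or $\xi$ plus a mask.

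Now run the algorithm on $Z$ with the tables $\cT'$. This run is independent of $\xi$ and of the seeds. It predicts $X$ with probability exactly $\frac12$. Say that a record \emph{breaks} the arc $v\Rightarrow w$ if $\nu'_w=\nu_w$ and $\nu'_v\neq\nu_v$. Consider three events in this run:
\begin{itemize}
\item[(a)] $\pi$ is read at some seed $\rho_v$;
\item[(b)] a read of $\pi$ returns some name $\nu_v$;
\item[(c)] $\mathsf{Par}$ is called on a valid record that breaks an arc.
\end{itemize}

If none occurs, the runs with $\cT'$ and $\cT$ are identical. Without (a), all reads of $\pi$ agree. Without (b), no $\mathsf{Bit}$ gate reads a target entry. Without (c), a queried valid record that agrees with $\nu$ on $W_X$ agrees with it on all of $W_X^\downarrow$. The same holds for $Y$. These two sets coincide and contain $u_X$ and $u_Y$. So $\mathsf{Par}$ uses both target entries or neither, and $\xi$ cancels.

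It remains to bound the three events on fresh draws. Event (a) has probability $O(Q2^{-\lambda})$, because the run is independent of the seeds. So does (b), because each newly read entry of $\pi$ that is not fixed is uniform.

For (c), consider the entries $\tau_{vw}(\nu',\nu_w)$ with $\nu'\ne\nu_v$. On a fresh draw they are neither fixed nor overwritten. Modify the run so that it stops at (b), and answers $0$ without reading the tables whenever a record breaks an arc. The modified run never reads these entries, and it agrees with the original run until (b) or (c) occurs. Each of its records that breaks an arc is therefore valid with probability at most $2^{-\lambda}$. So (c) occurs before (b) with probability at most $Q2^{-\lambda}$.
\end{proof}

\textbf{One library for all circuits.} Put $S_0=2^{\lambda/8}$, $J=2^{\lambda/2}$ and $\eta=2^{-\lambda/3}$. Fix a circuit of size $S_0$, and let $a(\cT)$ be its probability of predicting $X$ when the tables are $\cT$. Then $\E\,a(\cT)^J$ is the probability that it succeeds on $J$ independent samples generated with the same tables.

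Generate and process these samples one at a time. Condition on the earlier rounds, including all entries read in them. This fixes $O(JS_0)$ entries and leaves the others uniform. By Lemma~\ref{lem:one}, the next round succeeds with conditional probability at most $\frac12+O(2^{-3\lambda/8})\le\frac12+\eta$. Markov's inequality gives
\[
\Pr\Big(a(\cT)\ge\tfrac12+2\eta\Big)\le\Big(\frac{1/2+\eta}{1/2+2\eta}\Big)^J\le(1+\eta)^{-J}\le2^{-2^{\lambda/6}}.
\]
There are only $2^{O(\lambda2^{\lambda/8})}$ circuits of size $S_0$. So for large $\lambda$ we can fix tables for which all of them succeed with probability less than $\frac12+2\eta$. Since $Y=X\oplus\chi(Z)$, the same bound holds for predicting $Y$ with size $2^{\lambda/9}$.

Finally, suppose that a circuit of size $2^{\lambda/9}$ distinguishes samples of $f$ and $f'$ with advantage $\gamma$. It reads at most $2^{\lambda/9}$ samples. Switch these from $f$ to $f'$ one at a time, and hard-wire all but one of them. After a possible negation, we get a circuit $D$ with $\E_fD-\E_{f'}D\ge\gamma2^{-\lambda/9}$. Draw a fair bit $x$. Output $x$ if $D(x,x\oplus\chi(Z),Z)=1$, and $1-x$ otherwise. This predicts $X$ with probability $\frac12+\E_fD-\E_{f'}D$. Fixing the better $x$ gives a circuit of size at most $S_0$. Hence $\gamma\le2\eta\,2^{\lambda/9}=2^{1-2\lambda/9}$.

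Take $\lambda$ as large as the size bound $s$ permits. Then $\lambda=\Omega(s)$, and $(ii)$ and $(iii)$ follow. \qed

\subsection{Proof of Theorem~\ref{thm:boolean}}

We replace $\mathsf{Par}$ by two garbled circuits that communicate along paths of arcs. Indistinguishability is against polynomial-size circuits.

\textbf{Locks.} Let $v_0\Rightarrow\dots\Rightarrow v_k$ be a path of arcs, and let $v_k$ hold a $\lambda$-bit payload. Each $v_i$ draws a new uniform $\lambda$-bit string $\kappa_i$. If the arc $v_{i-1}\Rightarrow v_i$ comes from an edge with a latent tail, the head of that edge publishes $\kappa_{i-1}\oplus\kappa_i$. Otherwise it is an edge $v_{i-1}\to v_i$ with $v_{i-1}\in Z$. Then $v_{i-1}$ publishes the public key for the secret key $\kappa_{i-1}$, and $v_i$ publishes an encryption of $\kappa_i$ under it. Finally, $v_k$ publishes the payload plus $\kappa_k$. We call this a \emph{lock} from $v_0$ to $v_k$, and we call $\kappa_0$ its \emph{opener}.

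The opener and the published items reveal $\kappa_1,\dots,\kappa_k$ in turn, and then the payload. If the opener is used nowhere else, the payload is hidden. To see this, we show by induction that $\kappa_i$ is indistinguishable from an independent uniform string, given the items of the first $i$ arcs. By the induction hypothesis, we may replace $\kappa_{i-1}$ in the items of arc $i$ by an independent uniform string. The sum then hides $\kappa_i$ perfectly, or the encryption hides it computationally.

To \emph{send} a string $e$ from $v$ to a garbled circuit held by $w$, create an independent lock from $v$ to $w$ for each pair $(j,a)$. Its payload is the label for value $a$ of input bit $j$. Releasing $e$ and the openers of the locks $(j,e_j)$ reveals exactly the labels for $e$. The locks themselves do not depend on $e$.

\textbf{The model.} Take anchors with $W_X=\{w_X\}$ and $W_Y=\{w_Y\}$ in one block. Arcs lead from $u_X$ to $w_X$, from $u_Y$ to $w_Y$, and in both directions between $w_X$ and $w_Y$. The nodes $w_X$ and $w_Y$ publish garblings of circuits $\Gamma_X$ and $\Gamma_Y$.

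We first give $\Gamma_X$ access to $X$. For an outgoing anchor, $X$ is a fair bit that $w_X$ hard-wires into $\Gamma_X$. For an incoming anchor, $u_X$ and $w_X$ draw independent secrets $\rho$ and $\rho'$ and publish their public keys. The node $X$ outputs $\mathsf{key}(\rho,\mathsf{pk}(\rho'))$. The node $u_X$ sends $\mathsf{pk}(\rho)$ to $\Gamma_X$ by publishing the required openers. The circuit $\Gamma_X$ has $\rho'$ hard-wired and computes $X=\mathsf{key}(\rho',\mathsf{pk}(\rho))$. We give $\Gamma_Y$ access to $Y$ in the same way. Then:
\begin{enumerate}
\item The node $w_X$ draws a new encryption key pair. It sends the public key $e$ to $\Gamma_Y$ by publishing $e$ and the required openers.
\item The circuit $\Gamma_Y$ computes an encryption $e'$ of $Y$ under $e$, with hard-wired coins. It sends $e'$ to $\Gamma_X$. For this, the openers of the locks from $w_Y$ to $w_X$ are hard-wired, and $\Gamma_Y$ outputs $e'$ and the openers that $e'$ selects.
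\item The circuit $\Gamma_X$ has the secret key hard-wired. It decrypts $e'$ and outputs $X\oplus Y$.
\end{enumerate}
Each published item is computed by a node from its own noise and its parents' values. So this is a polynomial-size model on $G$. Anyone who holds $Z$ can open the locks, evaluate the two garbled circuits in turn and obtain $X\oplus Y$.

\textbf{Indistinguishability.} We change the law of $(X,Y,Z)$ in six indistinguishable steps.
\begin{enumerate}
\item Among the locks used to send public keys, the unreleased openers are used nowhere else. Replace the corresponding payloads by zeros.
\item Only one label per input bit of $\Gamma_Y$ now appears. Replace its garbling and these labels by a simulation from its output.
\item The openers that $e'$ does not select are now unused. Replace the corresponding payloads by zeros.
\item Replace the garbling of $\Gamma_X$ and its labels by a simulation from $X\oplus Y$.
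\item The secret key of $e$ now enters only through $e$, and the encryption coins only through $e'$. Replace $e'$ by an encryption of $0$.
\item Now $Z$ is generated from $X\oplus Y$ and the key-exchange public keys alone. Replace each of $X,Y$ that comes from key exchange by an independent fair bit.
\end{enumerate}
In steps 2 and 4, the circuit and its input are independent of the randomness used to garble that circuit, as simulation requires.

The final law is invariant under flipping both $X$ and $Y$. Hence $f_\lambda$ and $f'_\lambda$ are indistinguishable. This extends to polynomially many samples by switching them one at a time. Under $f'_\lambda$ the bit $Y$ is independent of $Z$, so it is unpredictable under $f_\lambda$. If $\cC_X\cap\cC_Y\ne\emptyset$, both anchors can be taken to be outgoing, and key exchange is not used. \qed

\section{Tools from Cryptography}\label{app:tools}

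These are used only in Theorem~\ref{thm:boolean}. All algorithms run in time polynomial in $\lambda$.

\textbf{Public-key encryption.} Decryption is always correct, and encryptions of any two messages of equal length are indistinguishable given the public key. We take the secret key to be the coins of the key generator. After rescaling $\lambda$, it is a uniform $\lambda$-bit string.

\textbf{Non-interactive key exchange.} There are maps $\mathsf{pk}$ and $\mathsf{key}$ with $\mathsf{key}(\rho,\mathsf{pk}(\rho'))=\mathsf{key}(\rho',\mathsf{pk}(\rho))\in\{0,1\}$. For independent uniform $\rho,\rho'$, this bit is indistinguishable from a fair bit given both public keys. The protocol of~\cite{dh} provides this under the decisional Diffie--Hellman assumption for quadratic residues modulo a safe prime. Masking each message bit with a newly exchanged bit gives public-key encryption.

\textbf{Garbled circuits} (Yao; see~\cite{lp,bhr}). Suppose one-way functions exist, as either assumption above implies. Then a circuit $\Gamma$ can be mapped at random to a garbling $\tilde\Gamma$ and $\lambda$-bit labels $L_{j,a}$, one for each input position $j$ and bit $a$. For every input $x$, the tuple $(\tilde\Gamma,(L_{j,x_j})_j)$ allows $\Gamma(x)$ to be computed. This tuple is indistinguishable from the output of a simulator that is given only $\Gamma(x)$ and the size and input length of $\Gamma$.

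\end{document}
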